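# A SHORT PROOF OF STRONG CONVERGENCE FOR A HALPERN METHOD FOR MULTIPLE-SETS SPLIT MONOTONE VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Abass's strong convergence theorem for a self-adaptive Halpern method in real Hilbert spaces. It consists of one descent estimate, one identity and one weak limit. It needs neither a preliminary bound on the iterates nor a lemma on non-monotone real sequences. The theorem as printed omits a hypothesis on the step-size factors $\mu_n$, namely $\liminf\mu_n(1-\mu_n)>0$, which its proof uses tacitly. We assume only the weaker condition $\phi_n=o(\mu_n(1-\mu_n))$, where $\phi_n$ is the weight of the anchor. Two examples on the real line show that the statement is false without an added hypothesis, and that $o$ cannot be replaced by $O$.

**MSC:** 47H05; 47H09; 47J25.

**Keywords:** Split monotone variational inclusion, Halpern method, self-adaptive step size, strong convergence.

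## 1 Introduction

The multiple-sets split feasibility problem of Censor et al. [4] asks for a common point of finitely many convex sets whose image under a linear map lies in finitely many others. Moudafi [8] studied a split problem with one monotone inclusion on each side, and Thuy and Nghia [11] treated several variational inequalities on each side.

Abass [1] considered the following extension. Let $H_1,H_2$ be real Hilbert spaces and let $F:H_1\to H_2$ be bounded and linear. Given maximal monotone operators $A_i,B_j$ and inverse strongly monotone mappings $f_i,g_j$, the Multiple-Sets Split Monotone Variational Inclusion Problem (MSSMVIP) is to find $x\in H_1$ with

$$0\in f_i(x)+A_i(x)\quad(1\le i\le N),\qquad 0\in g_j(Fx)+B_j(Fx)\quad(1\le j\le M).\tag{1}$$

We write $\Omega$ for its solution set. The method of [1] combines Halpern's iteration [5] with a step size that does not involve $\|F\|$, of the kind used by López et al. [7]. Theorem 1 of [1] asserts that the iterates converge strongly to the point of $\Omega$ nearest to the anchor $u$.

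**Remark 1.** Two points in the statement of that theorem need attention.

(i) The factors $\mu_n$ in the step size are only required to lie in $(0,1)$. However, the passage from (19) to (21) in [1] cancels $\mu_n(1-\mu_n)$ in a limit, and so treats it as bounded away from zero. Read literally, the theorem is false (Section 4). We add condition (vi) of Assumption 1, which is weaker than this tacit hypothesis, and impose no other restriction.

(ii) The formulation in [1] also names convex sets $C_i,Q_j$. They do not enter the algorithm, and the proof there deduces membership of $\Omega$ from the inclusions (1) alone. We understand $\Omega$ in the same way.

The proof in [1] first bounds the iterates. It then invokes a lemma of Saejung and Yotkaew [9] on non-monotone sequences, analyses the subsequences singled out by that lemma, and concludes with the variational inequality for the metric projection.

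The closest argument to ours, and the shortest general one we know, is due to Khatibzadeh and Mohebbi [6, Theorem 2.3]. For strongly quasi-nonexpansive sequences of mappings, they compare distances to $u$ instead of using the variational inequality. They still need the boundedness step, the lemma of [9] and the accompanying subsequence analysis. The recent finite-dimensional treatment of Barros et al. [2, Lemma 3.1] also relies on an auxiliary lemma about non-monotone sequences.

**Remark 2.** This note contributes the following.

1. Under the hypotheses of [1] and condition (vi), convergence is reduced to a lower bound for one quantity,
$$E_n=\|t_n-u\|^2+\delta_n/\phi_n .$$
Here $t_n$ is the iterate before anchoring, and $\delta_n\ge0$ is the decrease in squared distance to the target from $x_n$ to $t_n$. Along any subsequence where $E_n$ is bounded, the first term provides a weak cluster point and the second puts that point in $\Omega$.
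2. The boundedness step, the lemma of [9] with its subsequence analysis, the estimate of $x_{n+1}-x_n$ and the variational inequality all become unnecessary. No lemma of [1] and no general convergence theorem is invoked.
3. Examples show that neither $\mu_n$ nor $1-\mu_n$ can be removed from condition (vi).

The ingredients have precedents. The comparison of distances to $u$ appears in [6]. Dividing a descent term by the anchor weight is a known device, which we recall from work of Wang and Xu on split problems (see [12]). The last lines of our proof are the usual argument for Xu's lemma [14]. The saving comes from combining the first two ideas, which makes both terms of $E_n$ nonnegative.

## 2 Preliminaries

Let $H$ be a real Hilbert space. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A mapping $f:H\to H$ is $\sigma$-inverse strongly monotone, where $\sigma>0$, if
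$$\langle fx-fy,x-y\rangle\ge\sigma\|fx-fy\|^2\qquad(x,y\in H).$$

We take the following textbook facts as known [3].

* If $A$ is maximal monotone and $\lambda>0$, then $J_\lambda^A=(I+\lambda A)^{-1}$ is a single-valued nonexpansive mapping defined on all of $H$.
* A nonempty closed convex set $C$ has a unique point $P_Cu$ nearest to $u$.
* Every sequence in a closed ball has a subsequence converging weakly to a point of that ball. Bounded linear operators preserve weak convergence.

Expanding inner products gives
$$\|\phi a+(1-\phi)b\|^2=\phi\|a\|^2+(1-\phi)\|b\|^2-\phi(1-\phi)\|a-b\|^2.\tag{2}$$
In particular, $\|\cdot\|^2$ is convex. The next lemma is standard, and we include its proof.

**Lemma 1.** *Let $A$ be maximal monotone on $H$, let $f$ be $\sigma$-inverse strongly monotone, and let $0<\lambda\le2\sigma$. Put $U=I-J_\lambda^A(I-\lambda f)$. Then:*

*(a) $\|Ux-Uy\|^2\le2\langle Ux-Uy,x-y\rangle$ for all $x,y\in H$;*

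*(b) if $w_n\rightharpoonup w$ and $Uw_n\to0$, then $Uw=0$;*

*(c) $U^{-1}(0)=\{p:0\in f(p)+A(p)\}$, and this set is closed and convex.*

**Proof.** (a) We have
$$\|(I-\lambda f)x-(I-\lambda f)y\|^2\le\|x-y\|^2-\lambda(2\sigma-\lambda)\|fx-fy\|^2\le\|x-y\|^2 .$$
Hence $I-U$ is nonexpansive. Expanding $\|(x-y)-(Ux-Uy)\|^2\le\|x-y\|^2$ gives (a).

(b) Take $x=w_n$ and $y=w$ in (a). In the limit, $\|Uw\|^2\le0$.

(c) The equation $Up=0$ means $p-\lambda f(p)\in p+\lambda A(p)$, which proves the equality. Moreover, $U^{-1}(0)$ is the intersection over $x\in H$ of the closed convex sets $\{p:\|Ux\|^2\le2\langle Ux,x-p\rangle\}$. One inclusion follows from (a), and the other by taking $x=p$. ∎

## 3 Main Results

We now state the hypotheses and the algorithm, derive the descent estimate, and prove convergence.

**Assumption 1.**

1. For $1\le i\le N$ and $1\le j\le M$, the mappings $f_i:H_1\to H_1$ and $g_j:H_2\to H_2$ are inverse strongly monotone with constants $\sigma_{f_i}$ and $\sigma_{g_j}$.
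2. The operators $A_i:H_1\to2^{H_1}$ and $B_j:H_2\to2^{H_2}$ are maximal monotone, and $F:H_1\to H_2$ is bounded and linear, with adjoint $F^*$.
3. The solution set $\Omega$ of (1) is nonempty.
4. The numbers $\phi_n,\mu_n,\gamma_{n,i}$ lie in $(0,1)$, and:

   (i) $\phi_n\to0$ and $\sum_n\phi_n=\infty$;

   (ii) $\alpha_{n,i},\beta_{n,j}\ge\rho$ for some $\rho>0$, and $\sum_i\alpha_{n,i}=\sum_j\beta_{n,j}=1$;

   (iii) $0<\eta_n<k$ for some constant $k$;

   (iv) $0<\lambda\le2\min_{i,j}\{\sigma_{f_i},\sigma_{g_j}\}$;

   (v) $0<\liminf_n\gamma_{n,i}\le\limsup_n\gamma_{n,i}<1$ for each $i$;

   (vi) $\dfrac{\phi_n}{\mu_n(1-\mu_n)}\to0$.

Everything except (vi) is assumed in [1]. By (i), condition (vi) holds whenever $\liminf\mu_n(1-\mu_n)>0$.

Define
$$U_i=I-J_\lambda^{A_i}(I-\lambda f_i),\qquad V_j=I-J_\lambda^{B_j}(I-\lambda g_j).$$
By Lemma 1(c), $\Omega=\{x:U_ix=0\text{ and }V_jFx=0\text{ for all }i,j\}$, and $\Omega$ is closed and convex.

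**Algorithm 1** (Abass [1]). Choose $u,x_1\in H_1$. For $n\ge1$, perform the following steps.

*Step 1:* $\displaystyle y_n=\sum_{i=1}^N\alpha_{n,i}\big(x_n-(1-\gamma_{n,i})U_ix_n\big)$.

*Step 2:* $\displaystyle r_n=\sum_{j=1}^M\beta_{n,j}V_jFy_n$.

*Step 3:* $t_n=y_n-\xi_nF^*r_n$, where $\displaystyle \xi_n=\mu_n\frac{\|r_n\|^2}{\|F^*r_n\|^2+\eta_n}$.

*Step 4:* $x_{n+1}=\phi_nu+(1-\phi_n)t_n$.

This is exactly the algorithm of [1], in whose notation $y_n=\overline{u_n}$ and $r_n=F\overline{u_n}-\overline{z_n}$.

**Lemma 2.** *Let Assumption 1 hold and let $z\in\Omega$. Put*
$$\delta_n=\|x_n-z\|^2-\|t_n-z\|^2,\qquad q_n=\frac{\|r_n\|^4}{\|F^*r_n\|^2+\eta_n}.$$
*Then*
$$\|t_n-y_n\|^2\le\mu_n^2q_n,\tag{3}$$
$$\|r_n\|^2\le\sum_j\beta_{n,j}\|V_jFy_n\|^2\le2\langle r_n,F(y_n-z)\rangle,\tag{4}$$
$$\delta_n\ge\sum_i\alpha_{n,i}\gamma_{n,i}(1-\gamma_{n,i})\|U_ix_n\|^2+\mu_n(1-\mu_n)q_n.\tag{5}$$

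**Proof.** Inequality (3) follows from $\xi_n^2(\|F^*r_n\|^2+\eta_n)=\mu_n^2q_n$. In (4), the first inequality is convexity and the second is Lemma 1(a), since $V_jFz=0$.

Convexity and Lemma 1(a), now with $U_iz=0$, also give
$$\begin{aligned}\|y_n-z\|^2&\le\sum_i\alpha_{n,i}\|x_n-z-(1-\gamma_{n,i})U_ix_n\|^2\\&\le\|x_n-z\|^2-\sum_i\alpha_{n,i}\gamma_{n,i}(1-\gamma_{n,i})\|U_ix_n\|^2.\end{aligned}$$
By (3), (4) and $\xi_n\|r_n\|^2=\mu_nq_n$,
$$\begin{aligned}\|t_n-z\|^2&=\|y_n-z\|^2-2\xi_n\langle r_n,F(y_n-z)\rangle+\|t_n-y_n\|^2\\&\le\|y_n-z\|^2-\mu_nq_n+\mu_n^2q_n.\end{aligned}$$
Adding the two estimates gives (5). ∎

**Theorem 1.** *Under Assumption 1, including condition (vi), the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $z=P_\Omega u$.*

**Proof.** Put $d=\|u-z\|$, $a_n=\|x_n-z\|^2$ and
$$E_n=\|t_n-u\|^2+\frac{\delta_n}{\phi_n}.$$
Identity (2), applied to $u-z$ and $t_n-z$, reads
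$$a_{n+1}=(1-\phi_n)a_n+\phi_n\big(d^2-(1-\phi_n)E_n\big).\tag{6}$$

We claim that $\liminf E_n\ge d^2$. Suppose instead that $E_n\le c<d^2$ along a subsequence. Until the claim is proved, $n$ runs through this subsequence. Since $\delta_n\ge0$ by (5),
$$\|t_n-u\|^2\le c\qquad\text{and}\qquad\delta_n\le c\,\phi_n .$$
By the first bound we may assume that $t_n\rightharpoonup w$, where $\|w-u\|^2\le c$. The second bound, with (5) and conditions (i), (ii), (v) and (vi), gives
$$U_ix_n\to0\quad\text{for every }i,\qquad q_n\to0 .$$
Step 1 and (3) then give $x_n-y_n\to0$ and $y_n-t_n\to0$. Thus $y_n$ is bounded, $x_n\rightharpoonup w$ and $Fy_n\rightharpoonup Fw$. Also $r_n\to0$, because $q_n\ge\|r_n\|^4/(\|F\|^2\|r_n\|^2+k)$ and the right-hand side is strictly increasing in $\|r_n\|$. By (4) and (ii), $V_jFy_n\to0$ for every $j$.

Lemma 1(b) now yields $U_iw=0$ and $V_jFw=0$ for all $i,j$. So $w$ is a point of $\Omega$ strictly closer to $u$ than $z$ is. This contradiction proves the claim.

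Let $\varepsilon>0$. By the claim and (i), there is $m$ such that $d^2-(1-\phi_n)E_n\le\varepsilon$ for all $n\ge m$. For these $n$, (6) gives $a_{n+1}-\varepsilon\le(1-\phi_n)(a_n-\varepsilon)$, and therefore
$$a_{n+1}\le\varepsilon+a_m\prod_{l=m}^n(1-\phi_l).$$
The product tends to $0$ because $\sum_l\phi_l=\infty$. Since $\varepsilon$ was arbitrary, $a_n\to0$. ∎

The case $N=M=1$ is Moudafi's problem [8].

**Corollary 1.** *Let Assumption 1, including (vi), hold with $N=M=1$, and omit the indices $i,j$. Given $u,x_1\in H_1$, set*
$$y_n=x_n-(1-\gamma_n)Ux_n,\qquad r_n=VFy_n,\qquad x_{n+1}=\phi_nu+(1-\phi_n)(y_n-\xi_nF^*r_n),$$
*with $\xi_n$ as in Step 3. Then $x_n\to P_\Omega u$.*

## 4 Numerical Examples

The following two examples are worked by hand. Both satisfy every hypothesis printed in [1], and in both the quotient in (vi) is bounded. In neither does $x_n$ converge to $P_\Omega u$.

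Let $H_1=H_2=\mathbb R$, $F=I$ and $N=M=2$. For all $i,j$, take $A_i=B_j=0$, $f_i=0$ and $g_j=2I$, with $\sigma_{f_i}=\sigma_{g_j}=\frac12$. The sets $C_i,Q_j$ of [1] are taken to be $\mathbb R$. Choose $\lambda=1$, $\alpha_{n,i}=\beta_{n,j}=\gamma_{n,i}=\frac12$ and $u=x_1=1$. Then $U_i=0$, $V_j=2I$ and $\Omega=\{0\}$, and the algorithm becomes
$$x_{n+1}=\phi_n+(1-\phi_n)(1-2\xi_n)x_n,\qquad \xi_n=\mu_n\frac{4x_n^2}{4x_n^2+\eta_n}.\tag{7}$$

**Example 1** ($\mu_n$ close to $0$). Let $\phi_n=1/(n+1)$, $\mu_n=\phi_n/2$ and $\eta_n=\frac12$. Then $1-2\xi_n\ge1-\phi_n$. If $x_n\ge\frac12$, then
$$x_{n+1}\ge\phi_n+\tfrac12(1-\phi_n)^2=\tfrac12(1+\phi_n^2)\ge\tfrac12 .$$
Hence $x_n\ge\frac12$ for all $n$, whereas $P_\Omega u=0$. S. Wang [13] observed a similar failure for another modified Halpern iteration.

**Example 2** ($\mu_n$ close to $1$). Let $\phi_n=1/(n+1)$ for odd $n$ and $\phi_n=1/(n+1)^2$ for even $n$. Let $\mu_n=1-\phi_n$ and $\eta_n=\phi_n^4$. Suppose that $x_n\to0$. Since $4x_n^2+\eta_n\ge4|x_n|\sqrt{\eta_n}$,
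$$0\le(1-\xi_n)|x_n|\le\phi_n|x_n|+\frac{\eta_n|x_n|}{4x_n^2+\eta_n}\le\phi_n|x_n|+\frac{\phi_n^2}{4}=o(\phi_n).$$
Thus (7) gives
$$x_{n+1}+x_n=\phi_n+\phi_nx_n+2(1-\phi_n)(1-\xi_n)x_n=(1+o(1))\phi_n .$$
Subtracting this relation for $n=2m$ from the one for $n=2m+1$, we obtain
$$x_{2m+2}-x_{2m}=\frac{1+o(1)}{2m+2}.$$
Summing over $m$ gives $x_{2m}\to\infty$, a contradiction. The underlying phenomenon is known: condition (i) alone does not ensure convergence of Halpern's iteration for a general nonexpansive mapping (see Suzuki [10]).

In Example 1 we have $\phi_n/(1-\mu_n)\to0$, and in Example 2 we have $\phi_n/\mu_n\to0$. So neither factor can be removed from the denominator in (vi).

## References

[1] H. A. Abass, Solving multiple-sets split monotone variational inclusion problem in real Hilbert spaces, *Ann. Acad. Rom. Sci. Ser. Math. Appl.*, **15**, no. 1-2, (2023), doi:10.56082/annalsarscimath.2023.1-2.535.

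[2] P. Barros, R. Behling, V. Guigues and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, (2026).

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, (2017).

[4] Y. Censor, T. Elfving, N. Kopf and T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, *Inverse Probl.*, **21**, (2005), 2071-2084.

[5] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73**, (1967), 957-961.

[6] H. Khatibzadeh and V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979, (2016).

[7] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Probl.*, **28**, (2012), 085004.

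[8] A. Moudafi, Split monotone variational inclusions, *J. Optim. Theory Appl.*, **150**, (2011), 275-283.

[9] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75**, (2012), 742-750.

[10] T. Suzuki, Reich's problem concerning Halpern's convergence, *Arch. Math. (Basel)*, **92**, (2009), 602-613.

[11] N. T. T. Thuy and N. T. Nghia, A new iterative method for solving the multiple-set split variational inequality problem in Hilbert spaces, *Optimization*, (2022), 1-27.

[12] F. Wang and H.-K. Xu, Weak and strong convergence of two algorithms for the split fixed point problem, *Numer. Math. Theory Methods Appl.*, **11**, no. 4, (2018), 770-781.

[13] S. Wang, A note on strong convergence of a modified Halpern's iteration for nonexpansive mappings, *Fixed Point Theory Appl.*, (2010), Article ID 805326.

[14] H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc. (2)*, **66**, (2002), 240-256.
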